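# Projection Can Force an Exponentially Small Surplus Gain over Directed Graphs: The Fifth-Root Threshold of D-DPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the surplus gain $\epsilon$ of the Directed-Distributed Projected Subgradient algorithm (D-DPS) may be on a fixed, strongly connected network with self-loops and a common closed convex constraint. Let $n$ be the number of agents, $\tau$ the mixing time of the two weight matrices, and $\rho$ the inner product of their Perron vectors. With bounded subgradients and step-sizes $(k+1)^{-a}$, $1/2\le a\le1$, D-DPS solves the problem whenever $\epsilon\le\rho^{1/5}/\mathrm{poly}(n\tau)$. The exponent $1/5$ cannot be improved. We construct networks with bounded degrees, weights bounded below and $\tau=O(n)$, on which a gain $\rho^{1/5}\mathrm{poly}(n)=e^{-\Omega(n)}$ leaves the agents circling forever away from the optimum. The constraint is a compact convex set in $\mathbb R^5$, or in $\mathbb R^6$ if all states start at zero. For box constraints, and without constraints, a gain $1/\mathrm{poly}(n\tau)$ always suffices.

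## I. Introduction

We study the minimization of a sum of convex functions over a convex set by agents that communicate over a directed graph. Xi and Khan [1] proposed D-DPS for this problem. Each agent keeps a surplus variable and feeds a fraction $\epsilon$ of it into its estimate before projecting. We ask how far their range for $\epsilon$ can be enlarged.

**Without Constraints:** Surplus consensus is due to Cai and Ishii [2]. They prove convergence for
$$\epsilon<\Upsilon=(1-|\lambda_3|)^n/(20+8n)^n,$$
where $1-|\lambda_3|$ is the smaller spectral gap of the two weight matrices. They describe this bound as conservative. Better bounds are known for special topologies [2], [3]. Subgradient methods over directed graphs have been built on surplus consensus [4] and on push-sum [5].

**With Constraints:** Doubly stochastic weights are treated in [6]. For directed graphs, [1] and its alternate proof [7] use the range $\epsilon<\Upsilon$ and one further smallness condition. Section II-B shows that the two cannot hold together. Ref. [8] analyzes a projected push-pull method and gives impossibility results for it. None of these works decides whether projection changes the admissible gain.

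We show that it does. Under Assumptions 1 and 2 below, and for the step-sizes in the abstract, we prove the following.

- Gains $\epsilon\le(2n\tau)^{-C_1}\rho^{1/5}$ suffice for every constraint set. For boxes the factor $\rho^{1/5}$ can be dropped (Theorem 1).
- On a family of networks with $\tau=O(n)$, every gain between $n^{C_2}\rho^{1/5}$ and $n^{-C_2}$ fails for some instance (Theorem 2).
- No bound depending only on $n$ and the spectral gap is sufficient. In particular, $\Upsilon$ is not (Corollary 1).

The convergence proof tests the projection inequality against time averages of feasible points, in the spirit of Zames–Falb multipliers [9], [10]. The lower bound builds a convex set around a prescribed trajectory, as in convex interpolation [11]. Rotating counterexamples have been used for the heavy-ball method [12] and for consensus on spheres [13]. The rotation in our example comes from a geometric phase of Pancharatnam's type [14].

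**Notation:** We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The relations $a\lesssim b$ and $a=\tilde O(b)$ hide a factor $(2n\tau)^{O(1)}$. The latter also denotes a vector or sequence of that size. Auxiliary symbols in Sections III and IV are local to each section.

## II. Problem Formulation and Algorithm

The agents minimize $f=\sum_{i=1}^nf_i$ over a nonempty closed convex set $\mathcal X\subseteq\mathbb R^p$. The optimal value is $f^*$.

**Assumption 1.** The graph is fixed, strongly connected, and has all self-loops. The matrix $A$ is row-stochastic and $B$ is column-stochastic. Their entries $a_{ij},b_{ij}$ are positive exactly when $j$ sends to $i$.

**Assumption 2.** Each $f_i:\mathbb R^p\to\mathbb R$ is convex with bounded subgradients, and $f$ attains its minimum on $\mathcal X$.

### A. Algorithm: D-DPS

Put $L=I-A$ and $K=I-B$. The iteration of [1] is
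$$x_i^{k+1}=\mathcal P_{\mathcal X}\big[(Ax^k)_i+\epsilon y_i^k-\alpha_k\nabla f_i(x_i^k)\big],\qquad y^{k+1}=Lx^k+(B-\epsilon I)y^k.\tag{1}$$
Let $\nu_i^k$ be the argument of the projection minus its value. The projection is characterized by $x_i^{k+1}\in\mathcal X$ and
$$\nu_i^k\cdot(x_i^{k+1}-x)\ge0\qquad\text{for all }x\in\mathcal X.\tag{2}$$
Let $\lambda$ be the forward shift in time, and let $\mu=\lambda-1$. Then (1) reads
$$(\mu+L)x=\epsilon y-\nu+d,\qquad(\mu+K)y=-\mu x-\nu+d',\tag{3}$$
with $d_i^k=d_i'^k=-\alpha_k\nabla f_i(x_i^k)$.

### B. Preliminaries

Let $u,v$ be the probability vectors with $u^\top A=u^\top$ and $Bv=v$, and put $\rho=u^\top v$. Let $\tau$ be the least $j\ge1$ for which $\|A^j-\mathbf 1u^\top\|_\infty$ and $\|B^j-v\mathbf 1^\top\|_1$ are at most $1/4$. For every $j$, both norms are at most $2\cdot4^{-\lfloor j/\tau\rfloor}$. Hence
$$L^\#=\sum_{j\ge0}(A^j-\mathbf 1u^\top),\qquad R=\sum_{j\ge0}\lambda^{-j-1}(B^j-v\mathbf 1^\top)$$
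have norm $\tilde O(1)$, and $|\lambda_3|\le4^{-1/\tau}$.

The further condition in [1], [7] is $\epsilon\le(1-\gamma)/(2n\Gamma\gamma)$. Here $\Gamma\gamma^k$ bounds the distance between the $k$th power of the linear iteration matrix and its limit. Run the linear iteration from $x^0=0$, $y^0=\mathbf 1$. Then $u^\top x^k\to1$, so
$$1=\epsilon\sum_{k\ge0}u^\top y^k\le\epsilon+n\epsilon\Gamma\gamma/(1-\gamma).$$
The condition therefore forces $\epsilon\ge1/2>\Upsilon$. For this reason we prove convergence from the beginning.

## III. Convergence Analysis

Throughout this section $\epsilon\le(2n\tau)^{-C_1}$, where $C_1$ is a large absolute constant. Thus any term multiplied by a fixed positive power of $\epsilon$ can be absorbed.

A *test trajectory* is a solution of (2)–(3) indexed by $\mathbb Z$, with all $x_i^k\in\mathcal X$, in which $y,\nu,d,d',\mu x,Lx$ have finite support. The disturbances $d,d'$ are otherwise arbitrary. We write $\|\cdot\|$ for the $\ell^q$ norm in time, summed over agents, where $q\in\{1,2\}$. We write $\langle\cdot,\cdot\rangle$ for the $\ell^2$ inner product. With $D=\|d\|+\|d'\|$ and $\bar x=u^\top x$, our aim is
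$$\|y\|+\|x-\mathbf 1\bar x\|\le C_*D,\qquad C_*\text{ independent of }\mathcal X.\tag{4}$$

Define
$$w=\epsilon\mathbf 1^\top y,\quad t=(\mu+L)x,\quad e=\epsilon y-vw+d,\quad h=L^\#v.$$
Then $t+\nu=vw+e$ and $\mu\bar x=u^\top t$. Applying (2) at $(Ax^k)_i$ gives $t_i^k\cdot\nu_i^k\ge0$. From (3),
$$e=d-\epsilon R(\nu+\mu x-d'),\qquad\mu w=-\epsilon\mathbf 1^\top(\nu+\mu x-d'),\tag{5}$$
$$x=\mathbf 1\bar x+hw+z,\qquad z=L^\#(e-\nu-\mu x),\tag{6}$$
$$\mathbf 1^\top\nu=-\Gamma\mu w-nu^\top t-\mu\mathbf 1^\top z+\mathbf 1^\top d',\tag{7}$$
where now $\Gamma=1/\epsilon+\mathbf 1^\top h\asymp1/\epsilon$.

Stationarity gives three bounds, valid for every $j$:
$$|(B^j)_{il}-v_i|\le v_i/v_l,\qquad(A^jv)_i-\rho\ge-\rho,\qquad\sum_iu_i|(A^jv)_i-\rho|\le2\rho.$$
Take the geometric mean of each with the mixing bound and sum over $j$. This yields
$$\|R_{il}\|\lesssim\min\{1,\sqrt{v_i/v_l}\},\qquad h_i\ge v_i-\tilde O(\sqrt\rho),\qquad\sum_iu_i|h_i|\lesssim\sqrt\rho.\tag{8}$$

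### A. Bounds for Test Trajectories

**Lemma 1.** For $q\in\{1,2\}$, we have $\|\mu x\|\lesssim\sum_iu_i\|t_i\|+\epsilon\|\nu\|+D$.

*Proof.* Let $s_i=\|\mu x_i\|$. Since $\lambda x_i=\mathcal P_{\mathcal X}[(Ax)_i+v_iw+e_i]$, non-expansion gives $s\le As+(\|\mu w\|+2\|e\|)\mathbf 1$. Iterating $\tau$ times,
$$\max s\le u^\top s+\tfrac14\max s+\tau(\|\mu w\|+2\|e\|).$$
Also $\lambda^\tau\mu x=A^\tau\mu x+\sum_{j<\tau}\lambda^{\tau-1-j}A^j\mu t$ and $u^\top\mu x=u^\top t$. Therefore
$$u^\top s\le\tfrac14\max s+(2\tau+1)\sum_iu_i\|t_i\|.$$
Combine the two inequalities, use (5), and absorb $\epsilon\|\mu x\|$. ∎

**Lemma 2.** If $\mathcal X$ is a box, possibly unbounded, then (4) holds with $q=1$.

*Proof.* The coordinates decouple, so let $p=1$. Then $\nu_i^k=\vartheta_i^k(v_iw^k+e_i^k)$ with $\vartheta_i^k\in[0,1]$. Put
$$\phi^k=\sum_iv_i\big(\vartheta_i^k+nu_i(1-\vartheta_i^k)\big)\in[\rho,n].$$
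We have $\|\nu\|+\sum_iu_i\|t_i\|\lesssim\|\phi w\|+\|e\|$. Lemma 1, (5) and (6) give
$$\|z\|\lesssim\|\phi w\|+D,\qquad\|e\|\lesssim\epsilon\|\phi w\|+D.$$
By (7), the sequence $S=\Gamma w+\mathbf 1^\top z$ satisfies $\lambda S=S-\phi w+\tilde O(\|e\|+D)$. Since $\phi\le\Gamma$, at each time
$$|S-\phi w|\le|S|-\phi|w|+2(\phi/\Gamma)|\mathbf 1^\top z|.$$
Summing over time gives $\|\phi w\|\lesssim\epsilon\|\phi w\|+D$. Hence $\rho\|w\|\lesssim D$, and (4) follows. ∎

For general $\mathcal X$ we take $q=2$ and define
$$\gamma_i=\langle\nu_i,w\rangle,\qquad E^2=\rho\|w\|^2+\sum_i|\gamma_i|+\Big(\frac D{\epsilon^2\rho}\Big)^2,\qquad\kappa=\epsilon(\epsilon+\sqrt\rho).$$

**Lemma 3.** We have $\|\mu x\|\lesssim(\epsilon+\sqrt\rho)E$, $\|\mu w\|\lesssim\epsilon E$, $\|z\|\lesssim E$, and
$$\|\nu_i\|\lesssim(\sqrt{v_i}+\kappa)E,\qquad\|e_i\|\lesssim(\epsilon\sqrt{v_i}+\kappa)E.$$
Moreover, each $\zeta\in\{\nu_i,t_i\}$ satisfies
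$$\|\zeta\|\lesssim\kappa E\qquad\text{or}\qquad-\langle\zeta,w\rangle\lesssim\epsilon^2E^2.\tag{9}$$

*Proof.* Since $\langle t_i,\nu_i\rangle\ge0$, both choices of $\zeta$ satisfy
$$\|\zeta\|^2\le v_i\langle\zeta,w\rangle+\|\zeta\|\,\|e_i\|.\tag{10}$$
Thus $\|\zeta\|\le v_i\|w\|+\|e_i\|$ and $\|\nu_i\|\le\sqrt{v_i}E+\|e_i\|$. With (5), (6) and Lemma 1, these give $\|\nu\|\lesssim E$ and the first three bounds.

Let $Y=\max_i\|\nu_i\|/(\sqrt{v_i}+\kappa)$. By (5) and (8), $\|e_i\|\lesssim\epsilon(\sqrt{v_i}+\kappa)Y+\kappa E$. Hence $Y\lesssim E+\epsilon Y$, which proves the next two bounds.

Finally, write $\|e_i\|\le P(\epsilon\sqrt{v_i}+\kappa)E$ with $P=\tilde O(1)$. If $\|\zeta\|\ge2P\kappa E$, then (10) gives
$$v_i\langle\zeta,w\rangle\ge\tfrac12\|\zeta\|^2-P\epsilon\sqrt{v_i}E\|\zeta\|\ge-\tfrac12P^2\epsilon^2v_iE^2.\qquad∎$$

**Lemma 4.** If $\epsilon\le(2n\tau)^{-C_1}\rho^{1/5}$, then (4) holds with $q=2$.

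*Proof.* It suffices to show
$$\rho\|w\|^2+\sum_i|\gamma_i|\lesssim\big(\sqrt\epsilon+\sqrt{\epsilon^5/\rho}\big)E^2.\tag{11}$$
Indeed, (11) gives $E\le2D/(\epsilon^2\rho)$, and then Lemma 3 gives (4).

Pair (7) with $w$ and use $\langle\mu w,w\rangle=-\frac12\|\mu w\|^2$. This gives
$$\sum_i\gamma_i+n\langle u^\top t,w\rangle=\tilde O(\epsilon E^2).\tag{12}$$

*Case 1: $\rho\ge\epsilon^3$.* Here $\kappa E\|w\|\le2\sqrt\epsilon E^2$. By (9), all $\gamma_i$ and $\langle t_i,w\rangle$ are at least $-\tilde O(\sqrt\epsilon E^2)$. By (12), all $\gamma_i$ and $\langle u^\top t,w\rangle$ are then $\tilde O(\sqrt\epsilon E^2)$. Since $\rho w=u^\top(t+\nu-e)$ and $\|u^\top e\|\lesssim\kappa E$, (11) follows.

*Case 2: $\epsilon^5\le\rho<\epsilon^3$.* Now $\kappa\le2\epsilon^2$, and
$$\sum_iu_i(\|\nu_i\|+\|t_i\|)\lesssim(\sqrt\rho+\epsilon^2)E\lesssim\epsilon^{3/2}E.$$
By (8), every $h_i\ge-1/(8n)$, and some agent $*$ has $h_*\ge1/(2n)$.

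*Step 1: the drift.* Insert $\mu x=\mathbf 1u^\top t+\mu(hw+z)$ into (5). We obtain $u^\top e=r-\epsilon\mu\,u^\top R(hw+z)$, where
$$r=u^\top d-\epsilon u^\top R(\nu-d'+\mathbf 1u^\top t),\qquad\|r\|\lesssim\epsilon(\sqrt\rho+\epsilon^2)E\lesssim\sqrt{\epsilon\rho}\,E.$$
The scalar filter $u^\top Rh$ has a real kernel with first absolute moment $\tilde O(1)$. So $-u^\top R(hw+z)=bw+z'$, with a real constant $b=\tilde O(1)$ and $\|z'\|\lesssim E$. Put $g=u^\top\nu-r$ and $\hat x=\bar x-\epsilon(bw+z')$. Then
$$\mu\hat x=\rho w-g,\qquad\|g\|\lesssim\epsilon^{3/2}E,\qquad|\langle g,w\rangle|\lesssim E^2.$$
With $\Gamma'=\Gamma+n\epsilon b\asymp1/\epsilon$, (7) becomes
$$\mathbf 1^\top\nu=-\Gamma'\mu w-n(\rho w-g)+\mu\,\tilde O(E)+\mathbf 1^\top d'.\tag{13}$$

*Step 2: time averages.* Let $\theta_0=4n\rho$, and let $\theta$ range over the $O(\ln(1/\epsilon))$ numbers $2^j\theta_0\le1/2$, $j\ge0$. The filter $\mathcal L_\theta=\theta/(\mu+\theta)$ is a convex average of past values. Put $H_\theta=1-\mathcal L_\theta=\mu\mathcal L_\theta/\theta$. We drop the subscript when $\theta$ is fixed.

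For any $\ell^2$ sequence $s$, we have $\langle\mathcal Ls,Hs\rangle=-\frac\theta2\|Hs\|^2$. Also $-\langle\mu w,\mathcal Lw\rangle=\theta\langle w+\mu w,Hw\rangle$. It follows that
$$\langle g,\mathcal Lg\rangle=\|\mathcal Lg\|^2-\tfrac\theta2\|Hg\|^2,\qquad-\langle\mu w,\mathcal Lw\rangle\ge\tfrac\theta2\|Hw\|^2-\|\mu w\|^2.\tag{14}$$
Define
$$W=\max_\theta\sqrt\theta\,\|H_\theta w\|,\qquad N=\sum_\theta\|\mathcal L_\theta g\|/\sqrt\theta.$$
On the unit circle, $|\mu+\theta|^2=\theta^2+(1-\theta)|\mu|^2$. Hence $|H_\theta|=O\big(\sum_{\theta'}|H_{\theta'}||\mathcal L_{\theta'}|\big)$, as one sees by taking $\theta'$ comparable to $\max\{|\mu|,\theta_0\}$. Parseval's identity and Cauchy–Schwarz now give
$$|\langle Hw,g\rangle|+|\langle w,Hg\rangle|+|\langle\mu w,\mathcal Lg\rangle|/\theta=O(NW).\tag{15}$$

For $0\le c\le1/(2n)$, a convex combination $x_c$ of $\bar x$ and $x_*$ equals $\bar x+cw+\tilde O(E)$. The sequence $\mathcal Lx_c$ lies in $\mathcal X$. Apply (2) to it, using (6) and $H\hat x=\mathcal L(\rho w-g)/\theta$:
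$$\big\langle\nu_i,\mathcal L[(c-\rho/\theta)w+g/\theta]\big\rangle\le h_i\gamma_i+\epsilon b\langle\nu_i,Hw\rangle+\tilde O(E)\|\nu_i\|.\tag{16}$$
The next three steps use three values of $c$.

*Step 3: $c=\rho/\theta$.* Sum (16) with weights $u_i$, and recall that $u^\top\nu=g+r$. By (8), (14) and (15),
$$\|\mathcal Lg\|^2/\theta\lesssim\|r\|^2/\theta+\epsilon^{3/2}E^2+\epsilon NW.$$
Take square roots and sum over $\theta$:
$$N\lesssim\sqrt\epsilon E+\ln(1/\epsilon)\sqrt{\epsilon NW}.$$
Hence $N\lesssim\sqrt\epsilon(E+W)$.

*Step 4: $c=1/(2n)$.* Sum (16) with unit weights and substitute $Hw=w-\mathcal Lw$. This gives $\langle\mathbf 1^\top\nu,U\rangle\lesssim E^2$, where
$$U=\mathcal L(c'w+g/\theta),\qquad c'=c-\rho/\theta+\epsilon b\in[1/(8n),1].$$
Insert (13). Its last two terms contribute $\tilde O(E^2)$, because $\|\mu U\|\lesssim E$ and $\|U\|\lesssim E/\rho$. By (14) and (15),
$$\langle\rho w-g,U\rangle=c'\rho\langle w,\mathcal Lw\rangle+\tfrac\rho\theta\langle w,\mathcal Lg\rangle-c'\langle g,\mathcal Lw\rangle-\tfrac1\theta\langle g,\mathcal Lg\rangle\lesssim E^2+NW,$$
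$$-\langle\mu w,U\rangle\ge c'\big(\tfrac\theta2\|Hw\|^2-\|\mu w\|^2\big)-O(NW).$$
Therefore $W^2\lesssim\epsilon E^2+NW$. Together with Step 3, this gives $W+N\lesssim\sqrt\epsilon E$.

*Step 5: $c=0$ and $\theta=\theta_0$.* Now (16) yields
$$-\big(h_i+\tfrac1{4n}\big)\gamma_i\lesssim\|\nu_i\|\big(\|Hw\|+\|\mathcal Lg\|/\theta_0+E\big)\lesssim\|\nu_i\|\sqrt{\epsilon/\rho}\,E.$$
Combining this with (9),
$$-\gamma_i\lesssim\big(\epsilon^2+\sqrt{\epsilon^5/\rho}\big)E^2.\tag{17}$$

Finally, apply (2) at $x_*$ to get $(h_*-h_i)\gamma_i\lesssim E\|\nu_i\|$. Summing with weights $u_i$ gives $\sum_iu_i\gamma_i\lesssim\epsilon^{3/2}E^2$. Hence $\langle g,w\rangle\lesssim\sqrt\epsilon E^2$. Pairing (13) with $w$ now gives $\sum_i\gamma_i+n\rho\|w\|^2\lesssim\sqrt\epsilon E^2$. With (17), this proves (11). ∎

### B. Consensus in Estimates

**Lemma 5.** Suppose the hypothesis of Lemma 2 or Lemma 4 holds, and let $\alpha_k=(k+1)^{-a}$ with $0<a\le1$. Then every run of (1) satisfies
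$$V_k:=|y^k|+|x^k-\mathbf 1\bar x^k|=O(\alpha_k).$$

*Proof.* Keep the run on an interval $[k_0,k_1]$ with $k_0\ge1$. Continue it by $(\mathbf 1\bar x^{k_0},0)$ on the left and by $(\mathbf 1\bar x^{k_1},0)$ on the right, with $\nu^k=0$ outside $[k_0,k_1)$. This is a test trajectory. By (4), for some $C>1$ independent of $\mathcal X$,
$$\sum_{k=k_0}^{k_1}V_k^q\le C\Big(V_{k_0}^q+V_{k_1}^q+\sum_{k=k_0}^{k_1}\alpha_k^q\Big).\tag{18}$$
For $\Sigma_j=\sum_{|l-k|\le j}V_l^q$, this says
$$\Sigma_{j-1}\le(1-1/C)\Sigma_j+\sum_{|l-k|\le j}\alpha_l^q.$$
Iterate up to $j=\lfloor k/2\rfloor$. If $V$ grows at most polynomially, we obtain $V_k=O(\alpha_k)$. If $V$ is bounded and the step-sizes are eventually zero, we obtain geometric decay.

It remains to bound the growth. Fix $T$, intersect $\mathcal X$ with a cube containing the first $T$ iterates, and set $\alpha_k=0$ for $k\ge T$. Those iterates do not change. The new run is bounded, because $B-\epsilon I$ has spectral radius below one. Hence $V_k\to0$ along it. Letting $k_1\to\infty$ in (18) gives $V_T^q\le C(V_1^q+T)$. ∎

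### C. Optimality and Convergence Rate

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\alpha_k=(k+1)^{-a}$ with $1/2\le a\le1$. Suppose that
$$\epsilon\le(2n\tau)^{-C_1}\rho^{1/5},\qquad\text{or that $\mathcal X$ is a box and }\epsilon\le(2n\tau)^{-C_1}.$$
Then, from any initial state, the disagreements and surpluses are $O(\alpha_k)$. Moreover:

(a) if $a>1/2$, all agents converge to one minimizer;

(b) if $a=1/2$, then $\min_{1\le k\le T}f(x_i^k)-f^*=O(\ln T/\sqrt T)$ for every $i$.

*Proof.* The average $\bar z^k=\frac1n\mathbf 1^\top(x^k+y^k)$ satisfies
$$\bar z^{k+1}=\bar z^k-\tfrac1n\sum_j\big(\alpha_k\nabla f_j(x_j^k)+\nu_j^k\big).$$
By Lemma 5, the vectors $\nu_j^k$, $x_j^k-\bar z^k$ and $x_j^{k+1}-\bar z^k$ are $O(\alpha_k)$. For any minimizer $x^*$, convexity and (2) give
$$|\bar z^{k+1}-x^*|^2\le|\bar z^k-x^*|^2-\tfrac{2\alpha_k}n\big(f(x_i^k)-f^*\big)+O(\alpha_k^2).$$
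Summation proves (b). In case (a), the distance from $\bar z^k$ to every minimizer converges, and $\liminf f(x_i^k)=f^*$. So some cluster point is a minimizer, and it is the limit. ∎

## IV. A Matching Lower Bound

We construct a solution that is stationary along an axis and rotates around it with small radius $\eta$. Informally, the rotation dissipates surplus at rate $\eta^2$. It also lets two groups of agents obtain axial forces of size $\epsilon^2\eta$ from the projection. One force repays the dissipation if $\eta\ll\epsilon^2$. The other cancels the drift of the network if $\rho\ll\epsilon^3\eta$. Together these conditions ask for $\rho\ll\epsilon^5$.

### A. The Network

Fix a small absolute constant $\theta$, an integer $m\ge m_0$, and $0<\beta\le\beta_0$. Put $r=4\beta$ and $\delta=r^m$. Constants may depend on $\theta$, except in $O(\theta)$. The symbol $o(1)$ denotes a quantity that is uniformly small once $m_0$ is large and $\beta_0$ is small.

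There are $n=7m+5$ agents. The *core* consists of agents $1,\dots,6$, at level $0$. There is one agent $\mathsf P$ at level $2m$. There are also five paths, indexed by level:
$$\mathsf R_0,\dots,\mathsf R_{m-1};\qquad\mathsf S_0=5,\dots,\mathsf S_{m-1};\qquad\mathsf J_m,\dots,\mathsf J_{2m-1};$$
$$\mathsf Q_0,\dots,\mathsf Q_{2m-1};\qquad\mathsf T_0=6,\dots,\mathsf T_{2m-1}.$$

Define target heights $H_{\mathsf R_0}=0$, $H_1=1$, $H_{i+1}=H_i+\theta^{2i}$ for $i\le4$, and $H_6=\frac12+\theta$. Let the nonzero parent weights be
$$q_{1\mathsf R_0}=q_{21}=q_{32}=q_{43}=1,\quad q_{54}=1-10^{-4},\quad q_{5\mathsf R_0}=10^{-4},\quad q_{61}=q_{6\mathsf R_0}=\tfrac12.$$
On the core, put $\Delta_i=H_i-\sum_jq_{ij}H_j>0$. Let $\ell_4=1/4$ and $\ell_i=\theta$ otherwise, and put $c_0=\sum_i\ell_i\Delta_i$.

The $A$-walk moves $i\to j$ with probability $a_{ij}$. The $B$-walk moves $j\to i$ with probability $b_{ij}$. Their *main moves* are as follows.

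- Both walks step down each path with probability $1/4$.
- The $A$-walk makes each of $\mathsf J_m\to\mathsf S_{m-1}$, $\mathsf Q_0\to\mathsf R_0$ and $\mathsf P\to\mathsf T_{2m-1}$ with probability $1/4$. From a core agent $i$, it moves to $j$ with probability $\ell_iq_{ij}$.
- The $B$-walk makes each of $\mathsf J_m\to\mathsf R_{m-1}$, $\mathsf R_0\to1$, $\mathsf Q_0\to1$, $\mathsf P\to\mathsf J_{2m-1}$ and $\mathsf P\to\mathsf Q_{2m-1}$ with probability $1/4$. Within the core, it moves to $i$ with probability $\ell_i\Delta_i$.

If one walk has a main move $i\to j$ and the other has no main move $j\to i$, give the latter move probability $\beta$. All remaining probability goes to self-loops. Assumption 1 holds, the degrees are bounded, and every positive weight is at least $\beta$.

**Lemma 6.** We have $\tau=O(m)$ and $c\delta\le\rho=O(m\delta)$. Moreover:

(a) $u_{\mathsf R_0}=1-o(1)$, and $u$ has mass $O(m\delta)$ outside $\mathsf R$;

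(b) $v_i=\ell_i\Delta_i/c_0+o(1)$ on the core, $v_{\mathsf S_l}\asymp r^l$, and $v_{\mathsf T_l}\le r^l$. The remaining mass of $v$ is $O(m\delta)$.

*Proof.* With main moves only, the expected time for the $A$-walk to hit $\mathsf R_0$ is four times the level plus $O(1)$. The same holds for the $B$-walk and agent $1$. Each added move changes this function by $O(1)$. It therefore still has negative drift, and the true hitting times are $O(m)$.

Each walk moves up a level with probability at most $\beta$, and down from a positive level with probability at least $1/4$. So level $l$ has stationary mass at most $r^l$.

The $A$-walk leaves $\mathsf R$ only from $\mathsf R_{m-1}$. The $B$-walk leaves the union of the core, $\mathsf S$ and $\mathsf T$ only from the tops of those paths. These fluxes are $O(\delta)$, and the excursions last $O(m)$. This gives the mass bounds and $\rho=O(m\delta)$.

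The balance equations give $v$ on the core. On $\mathsf S$ they read $v_{\mathsf S_l}=r(v_{\mathsf S_{l-1}}-v_{\mathsf S_{m-1}})$, so $v_{\mathsf S_l}\asymp r^l$. The flux $\beta v_{\mathsf S_{m-1}}$ passes through $\mathsf R_0$, so $\rho\ge u_{\mathsf R_0}v_{\mathsf R_0}\ge c\delta$.

By stationarity, the $A$-walk started at $\mathsf R_0$ is there at any given time with probability $1-o(1)$. Likewise, the $B$-walk started at $1$ is in the core with probability $1-o(1)$, and from the core it steps to $1$ with constant probability. Doeblin's condition thus holds at time $O(m)$. ∎

We use one recursion on all paths. For a vector $z$, let $D_l$ be its value at level $l$ of a path minus its value at the target of that agent's main $A$-move. Set $D_0=0$ on $\mathsf R$, and consider only $l\ge1$ on $\mathsf S$ and $\mathsf T$.

Let $M$ be one more than the top level of the path. On $\mathsf S$ and $\mathsf T$, put $D_M=0$. On $\mathsf R,\mathsf J,\mathsf Q$, let $D_M$ be the value at $\mathsf J_m,\mathsf P,\mathsf P$, respectively, minus the value at the top of the path. Then $(Lz)_l=\frac14D_l-\beta D_{l+1}$, so
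$$D_l=4\sum_{j=l}^{M-1}r^{j-l}(Lz)_j+r^{M-l}D_M.\tag{19}$$

The *anchor* of an agent is $5$ on $\mathsf S\cup\mathsf J$, is $6$ on $\mathsf T\cup\{\mathsf P\}$, and is $\mathsf R_0$ on $\mathsf R\cup\mathsf Q$. A core agent is its own anchor.

**Lemma 7.** Suppose that $z_{\mathsf R_0}=o(1)$, that $(Lz)_i=\ell_i\phi_i+o(1)$ on the core with $\phi=O(1)$, and that $\sum|(Lz)_i|=o(1)$ off the core. Define $z^*_{\mathsf R_0}=0$ and $z_i^*=\sum_jq_{ij}z_j^*+\phi_i$ on the core. Then each $z_i$ is within $o(1)$ of the value of $z^*$ at its anchor.

*Proof.* By (19), each value differs from that at its anchor by $o(1)(1+\max|z|)$. The core equations are triangular up to errors $O(\beta\max|z|)$. Hence $\max|z|=O(1)$, and the claim follows. ∎

### B. A Rotating Solution

Let $\varsigma=m^{-C_0}$, with $C_0$ so large that every $\tilde O(\varsigma)$ below is $o(1)$. Assume
$$\epsilon\le\varsigma,\qquad\delta\le\varsigma^2\epsilon^5,\qquad\text{and put }\eta=\varsigma\epsilon^2.\tag{20}$$
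Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C^2$, and write $(a,b)=\bar a_1b_1+\bar a_2b_2$ on $\mathbb C^2$. From now on, $\lambda=\exp(\mathrm i\epsilon/(400c_0))$ and $\mu=\lambda-1$ are numbers.

We seek states $x_i^k=[h_i,\eta\lambda^k\xi_i]$, surpluses $y_i^k=[\hat y_i,\eta\lambda^k\psi_i]$, and normal vectors $[\sigma_i,\eta\lambda^k\nu_i]$. Without gradients, (3) becomes
$$Lh=\epsilon\hat y-\sigma,\qquad K\hat y=-\sigma,\tag{21}$$
$$(\mu+L)\xi=\epsilon\psi-\nu,\qquad(\mu+K)\psi=-\mu\xi-\nu.\tag{22}$$
Let $\mathcal X$ be the convex hull of the circles $\{[h_j,\eta\zeta\xi_j]:|\zeta|=1\}$. Condition (2) then holds if
$$\sigma_i(h_j-h_i)+\eta^2|(\nu_i,\xi_j)|\le\eta^2\operatorname{Re}(\nu_i,\lambda\xi_i)\qquad\text{for all }i,j.\tag{23}$$

For $t\in\mathbb R^4$ near zero, define
$$Z_0=[100,0],\qquad Z_1=[30+\mathrm it_1,30],\qquad Z_2=[t_3-3\mathrm i,\,3+(3+t_2)\mathrm i],$$
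$$Z_3=[t_4-2\mathrm i,0],\qquad Z_4=[t_4-\mathrm i,0],\qquad Z_5=(1-10^{-4})Z_4+10^{-4}Z_0,\qquad Z_6=Z_1/2.$$
Put $N_i=Z_{i-1}-Z_i$ for $1\le i\le4$. At $t=0$, we have $|Z_5|<1$ and the following values.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $(N_i,Z_i)$ | $1200$ | $63$ | $2$ | $1$ |
| $\max_{i<j\le5}\lvert(N_i,Z_j)\rvert$ | $<314$ | $<61$ | $1$ | $<1$ |

The four numbers $\operatorname{Im}(N_i,Z_i)$ are $100t_1$, $30t_2-t_1t_3$, $3t_4-2t_3$ and $t_4$. This map has a nonsingular Jacobian at zero, so we reparametrize to make $\operatorname{Im}(N_i,Z_i)=t_i$. Before choosing $\theta$, fix a small closed ball $\mathcal B$ about zero on which
$$\operatorname{Re}(N_i,Z_i)>|(N_i,Z_j)|\qquad(i<j\le5).\tag{24}$$

The normal vectors depend on $t\in\mathcal B$ and on further parameters. These are a probability vector $\pi$ on each of $\mathsf J$ and $\mathsf Q$, and vectors $\omega_i\in\mathbb C^2$ with $|\omega_i|\le\pi_i$. Set
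$$(\sigma_i,\nu_i)=\begin{cases}(\eta^2\ell_i\theta^{1-2i},\ \ell_iN_i),&i\in\{1,2,3,4\},\\(\sigma_+\pi_i,\ \sigma_+\omega_i/\eta),&i\in\mathsf J,\\(-\sigma_-\pi_i,\ \sigma_-\omega_i/\eta),&i\in\mathsf Q,\end{cases}$$
and set both to zero elsewhere. Here $\sigma_-=\sigma_++\sigma_0$ and $\sigma_0=\sum_{i\le4}\sigma_i$, so $\mathbf 1^\top\sigma=0$. The next three lemmas hold for all parameter values.

**Lemma 8.** There are $0<\sigma_+=\tilde O(\eta^2)$ and a solution of (21) with $h_{\mathsf R_0}=0$, both continuous in the parameters. Each $h_i$ is within $o(1)$ of the target height of its anchor. Moreover, $h_{\mathsf Q_0}=\tilde O(\eta^2)$ and
$$h_{\mathsf J_m}-h_{\mathsf S_l}\ge cr^{l+1}-\tilde O(\eta^2),\qquad h_{\mathsf R_l}\ge cr^{m-l}-\tilde O(\eta^2).\tag{25}$$

*Proof.* Let $G_{ji}$ be the expected number of visits to $j$ by the $B$-walk from $i$ before it hits agent $1$. Then $\hat y=c_0v/\epsilon-G\sigma$ solves $K\hat y=-\sigma$. The equation for $h$ is solvable exactly when $c_0\rho=\chi^\top\sigma$, where $\chi=u+\epsilon G^\top u$. We estimate $\chi$ on three sets.

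- On $\mathsf J$, $\chi_i\ge\epsilon/2$, because the walk must visit $\mathsf R_0$.
- On $\mathsf Q$, $\chi_i=\tilde O(\delta)$, because the walk stays in $\mathsf Q$ until it hits $1$.
- On the core, $\chi_i=O(\rho)$, because $u_i\le\rho/v_i$ and $b_{i1}G_{ji}\le v_j/v_1$.

Let $\chi_{\mathsf J}$ and $\chi_{\mathsf Q}$ be the averages of $\chi$ under $\pi$. The solvability condition reads
$$\sigma_+(\chi_{\mathsf J}-\chi_{\mathsf Q})=c_0\rho-\sum_{i\le4}\chi_i\sigma_i+\sigma_0\chi_{\mathsf Q}.$$
Its solution is positive and is $\tilde O(\delta/\epsilon)=\tilde O(\eta^2)$.

Consequently $Lh=c_0v+\tilde O(\eta^2)$. Lemma 7 with $\phi=\Delta$ gives the heights. Now apply (19). On $\mathsf S$, it gives $D_l\ge cr^l-\tilde O(\eta^2)$. At $\mathsf J_m$ and $\mathsf Q_0$, the difference is $\tilde O(\eta^2)$. On $\mathsf R$, we have $D_l=r^{m-l}D_m+\tilde O(\eta^2)$ with $D_m\ge1/2$. These estimates imply the remaining claims. ∎

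**Lemma 9.** System (22) has a unique solution. On the core, $\xi_i=Z_i+O(\theta)+o(1)$, and $\xi_{\mathsf R_0}=\tilde O(\epsilon)$. Every $\xi_i$ is within $o(1)$ of the value at its anchor.

*Proof.* Let $Y=\max|\xi_i|$. Summing the second equation of (22) determines $\mathbf 1^\top\psi$, and $R$ determines the rest of $\psi$:
$$\epsilon\psi=\big(-(\epsilon/\mu)\mathbf 1^\top\nu+\tilde O(\epsilon Y)\big)v+\tilde O(\epsilon+\epsilon^2Y).$$
Mixing of $A$ gives $\xi-\mathbf 1u^\top\xi=\tilde O(1+\epsilon Y)$. Since $u^\top\nu=\tilde O(\delta)$, the identity $\mu u^\top\xi=u^\top(\epsilon\psi-\nu)$ gives $u^\top\xi=\tilde O(1+\epsilon Y)$. Thus $Y=\tilde O(1)$. For $\nu=0$, the same estimates give $Y=\tilde O(\epsilon)Y$, so the system is nonsingular.

On the core, we obtain
$$\epsilon\psi_i=\ell_i\Delta_iw+o(1),\qquad w=400\,\mathrm i\sum_{j\le4}\ell_jN_j=Z_0+O(\theta).$$
Off the core, $|\psi|\le B|\psi|+|\mu\xi+\nu|$ entrywise. Let $G'$ be the Green function of the $B$-walk killed at the core. Comparison with $v$ gives
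$$|\psi_i|\le Cv_i/\epsilon+\sum_jG'_{ij}|\mu\xi_j+\nu_j|\le Cv_i/\epsilon+\tilde O(\epsilon).\tag{26}$$

On $\mathsf R$, (19) now gives $\xi_{\mathsf R_l}-\xi_{\mathsf R_0}=\tilde O(r^{m-l}+\epsilon)$. Since $D_0=0$, it also gives
$$\sum_{l<m}r^l(\epsilon\psi_{\mathsf R_l}-\mu\xi_{\mathsf R_l})=\tilde O(\delta).\tag{27}$$
Hence $\xi_{\mathsf R_0}=\tilde O(\epsilon)$. Apply Lemma 7 with $\phi_i=\Delta_iw-\nu_i/\ell_i$. We have $\Delta_1=1$, $\Delta_5=10^{-4}+O(\theta)$, and all other $\Delta_i=O(\theta)$. So the triangular system returns $Z_i+O(\theta)$. ∎

### C. The Extreme Agents

Define
$$\Phi_+(j)=h_j+\eta\operatorname{dist}(\xi_j,\mathbb C\xi_{\mathsf S_{m-1}}),\qquad\Phi_-(j)=-h_j+\eta\operatorname{dist}(\xi_j,\mathbb C\xi_{\mathsf R_0}).$$

**Lemma 10.** The vectors $\xi_{\mathsf S_{m-1}}$ and $\xi_{\mathsf R_0}$ are nonzero. The maximum of $\Phi_+$ is attained in $\mathsf J$, and that of $\Phi_-$ is attained in $\mathsf Q$.

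*Proof.* Fix a unit vector $e\in\mathbb C^2$. In this proof, $\xi,\psi,\nu$ denote their components along $e$, which again satisfy (22) and (26). A subscript $l$ refers to the path under discussion.

*Surplus along the paths.* On $\mathsf S$ and $\mathsf T$, only the same path contributes to the sum in (26). By gambler's ruin, $G'_{lj}=O(\min\{1,r^{l-j}\})$ there. Since $r^{m-1}\le\epsilon^4$, we get $\psi=O(\epsilon)$ at the tops of these two paths. The equation at $\mathsf P$ then gives
$$\psi_{\mathsf P}=-2\mu(\xi_6+o(1)).$$
On $\mathsf R,\mathsf J,\mathsf Q$, we have $\psi=\tilde O(\epsilon)$ and $\nu=\tilde O(\varsigma\epsilon^2)$. Summing the second equation of (22) over levels $\ge l$ of one of these paths gives
$$\psi_l=r\psi_{l-1}+\psi_M-4\mu\sum_{j=l}^{M-1}\xi_j+\tilde O(\epsilon^2).\tag{28}$$
Here $\psi_M$ is the value at the agent above the path. At $\mathsf J_m$ and $\mathsf Q_0$, $\psi_{l-1}$ means the value at $\mathsf S_{m-1}$ and $\mathsf R_0$, respectively. At $\mathsf R_0$, the term $r\psi_{l-1}$ is replaced by $-3r\psi_0$.

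Suppose that $\xi$ vanishes at $\mathsf S_{m-1}$ (for the path $\mathsf J$) or at $\mathsf R_0$ (for the paths $\mathsf Q,\mathsf R$). Apply (19) twice, using $(L\xi)_l=\tilde O(\epsilon^2)+O(\epsilon|\xi_l|)$. This gives
$$\xi_l=O(r^{M-l})+\tilde O(\epsilon^2).\tag{29}$$
For $\mathsf J$ or $\mathsf Q$, suppose also that $\psi=O(\epsilon)$ at that vanishing point. Then (28) gives $\psi_l=-2\mu(\xi_6+o(1))$ along the whole path. By (19) and (29), the lowest agent of the path has
$$\xi=-8\epsilon\mu(\xi_6+o(1)).\tag{30}$$

*The maximum of $\Phi_+$.* By Lemma 9, the vector at $\mathsf S_{m-1}$ is close to $Z_5\ne0$. Choose $e$ orthogonal to it. Then $\xi_5=o(1)$, and $|\xi_6|\ge1$ because $Z_6$ is close to $[15,15]$. By (30),
$$\Phi_+(\mathsf J_m)\ge h_{\mathsf J_m}+c\eta\epsilon^2.$$

On $\mathsf S$, (19) and Gronwall's inequality give $|\xi_l|\le C\epsilon\sum_{j>l}|\psi_j|$. By (26), this is $O(r^{l+1})+\tilde O(\epsilon^2)$. Substituting this bound back into (26) yields $\epsilon|\psi_l|=O(r^l)+\tilde O(\epsilon^4)$. Hence
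$$|\xi_{\mathsf S_l}|=O(r^{l+1})+o(\epsilon^2).$$
With (25), we obtain $\Phi_+(\mathsf S_l)\le h_{\mathsf J_m}+o(\eta\epsilon^2)$. Agents outside $\mathsf S\cup\mathsf J$ are lower by a constant. This proves the claim for $\Phi_+$.

*The maximum of $\Phi_-$.* Choose any unit $e$ orthogonal to the vector at $\mathsf R_0$. On $\mathsf R$, subtract (28) at level $0$ from (28) at level $l$, and use (29). We obtain
$$\psi_l=k_l\psi_0+O(\epsilon r^{m-l})+\tilde O(\epsilon^2),\qquad k_l\in[1,2].$$
Substitution into (27) gives $\psi_{\mathsf R_0}=\tilde O(\epsilon^2)$. So $(L\xi)_l=O(\epsilon r^{m-l})+\tilde O(\epsilon^3)$, and (19) gives
$$|\xi_{\mathsf R_l}|=O(r^{m-l})+o(\epsilon^2).$$
By (25), $\Phi_-(\mathsf R_l)\le o(\eta\epsilon^2)$.

Equation (28) at $\mathsf R_0$ gives $\psi_{\mathsf J_m}=o(\epsilon)$. At $\mathsf J_m$, it gives $\psi_{\mathsf J_m}=O(\epsilon)-4m\mu(\xi_5+o(1))$. Hence $\xi_5=o(1)$. This cannot hold for every $e$, so the vector at $\mathsf R_0$ is nonzero. As before, it also implies $|\xi_6|\ge1$. By (30), $\Phi_-(\mathsf Q_0)\ge c\eta\epsilon^2$. Agents outside $\mathsf R\cup\mathsf Q$ have height at least $1/3$, which completes the proof. ∎

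**Lemma 11.** Some choice of the parameters satisfies (23).

*Proof.* The parameter set is compact and convex. We define a correspondence on it with three components.

- Replace $t_i$ by $t_i-\operatorname{Im}(N_i,\lambda\xi_i)$. By Lemma 9, this is $O(\theta)+o(1)$, so the new point lies in $\mathcal B$.
- On $\mathsf J$, take all maximizers of $\sum_i\big(\pi_i'h_i+\eta\operatorname{Re}(\omega_i',\lambda\xi_i)\big)$ among admissible $(\pi',\omega')$ with $\omega_i'\perp\xi_{\mathsf S_{m-1}}$.
- On $\mathsf Q$, do the same with $-h_i$ in place of $h_i$ and with $\omega_i'\perp\xi_{\mathsf R_0}$.

These two vectors are nonzero and continuous in the parameters. So the correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

At the fixed point, for $i\in\mathsf J$ and every $j$, Lemma 10 gives
$$\pi_ih_j+\eta|(\omega_i,\xi_j)|\le\pi_i\max\Phi_+=\pi_ih_i+\eta\operatorname{Re}(\omega_i,\lambda\xi_i).$$
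This is (23). The argument for $\mathsf Q$ is the same.

For $i\le4$, the number $(N_i,\lambda\xi_i)$ is real and positive. We need
$$\theta^{1-2i}(h_j-h_i)+|(N_i,\xi_j)|\le(N_i,\lambda\xi_i).$$
For $j=i$, equality holds. If the anchor of $j$ is higher than $i$, the first term is at most $2\theta+o(1)$, and (24) applies. If the anchor is lower, the first term is at most $-1/(3\theta)+o(1)$, while the other terms are bounded by an absolute constant. ∎

### D. Failure of D-DPS

**Theorem 2.** There are absolute constants $m_0,\beta_0,C_2,c>0$ with the following property. For $m\ge m_0$ and $\beta\le\beta_0$, the network above has $n=7m+5$ agents, bounded degrees, positive weights at least $\beta$, $\tau=O(n)$ and $\rho=O(n(4\beta)^m)$. Let
$$n^{C_2}\rho^{1/5}\le\epsilon\le n^{-C_2}.$$

(a) There are a compact convex $\mathcal X\subset\mathbb R^5$, smooth objectives satisfying Assumption 2, and an initial state such that, for every step-size sequence,
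$$f(x_i^k)-f^*\ge cn\qquad\text{and}\qquad\max_{j,l}|x_j^k-x_l^k|\ge\tfrac12\qquad\text{for all $i$ and }k\ge1.$$

(b) For each $\alpha_k=(k+1)^{-a}$ with $0<a\le1$, the same bounds hold from $x^0=y^0=0$, for some compact convex set in $\mathbb R^6$ and objectives satisfying Assumption 2.

*Proof.* Since $\rho\ge c\delta$, (20) holds when $C_2$ is large.

(a) Take the solution from Lemma 11. Let $f_i(x)=\sqrt{1+(x_{(1)}-h_i)^2}$, where $x_{(1)}$ is the axial coordinate. The gradient of $f_i$ vanishes along the orbit of agent $i$. So the rotating solution is a run of (1) for all step-sizes.

Up to $O(\theta)+o(1)$, the heights are $0$, $1/2$ and $1$, in proportions $3:2:2$. Thus $f/m$ is close to
$$3\sqrt{1+s^2}+2\sqrt{1+(s-\tfrac12)^2}+2\sqrt{1+(s-1)^2},\qquad s=x_{(1)}.$$
This function is strictly convex, and its minimizer lies strictly between $0$ and $1/2$. That height occurs in $\mathcal X$, so both bounds follow.

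(b) Note that $0\in\mathcal X$. Put $\check x^0=0$ and $\check x^k=x^k$ for $k\ge1$. Generate $\check y$ from $\check y^0=0$ by the surplus update in (1). Then $\check y^k-y^k$ decays geometrically. Define $g_i^k$ by
$$\alpha_k\big(g_i^k+\nabla f_i(\check x_i^k)\big)=(A(\check x^k-x^k))_i+\epsilon(\check y_i^k-y_i^k).$$
These vectors also decay geometrically. Adding them to the gradients makes $(\check x,\check y)$ a run of (1). It remains to realize them by convex objectives.

Use the set $\mathcal X\times[0,\Lambda]$, with last coordinate $s$. Let $\varphi(s)=(\Lambda-s)^2/4$, $s^0=0$ and $s^{k+1}=s^k-\alpha_k\varphi'(s^k)$. The increments $\iota_k=s^{k+1}-s^k$ decrease and equal $\Lambda e^{-o(k)}$. So for large $\Lambda$, we have $|g_i^k|\operatorname{diam}\mathcal X\le\iota_k^2/8$ for all $i,k$. Define
$$F_i(x,s)=f_i(x)+\sup_{k\ge0}\big\{\varphi(s^k)+\varphi'(s^k)(s-s^k)+g_i^k\cdot(x-\check x_i^k)\big\}.$$
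This function is convex with bounded subgradients.

For $k\ne l$, we have $|s^k-s^l|\ge\max\{\iota_k,\iota_l\}$. So at $(\check x_i^l,s^l)$, piece $l$ exceeds every other piece by at least $\iota_l^2/8$. Hence $F_i$ is differentiable there, with the required gradient. The run from zero is therefore $(\check x_i^k,s^k)$.

The supremum is nonnegative everywhere, because the pieces tend to zero. It vanishes on $\mathcal X\times\{\Lambda\}$. So the optimal value is unchanged, and the bounds of (a) persist. ∎

Call a gain *safe* for a network if the conclusions of Theorem 1 hold for every instance satisfying Assumption 2.

**Corollary 1.**

(a) No condition $\epsilon\le\varphi(n,\tau)\rho^b$ with $b<1/5$ guarantees safety, for any positive function $\varphi$.

(b) No positive function of $n$ and a lower bound on $1-|\lambda_3|$ guarantees safety. In particular, $(0,\Upsilon)$ can contain unsafe gains.

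(c) Let $\beta\le\beta_0$ and let $n$ be large. Among networks with at most $n$ agents and positive weights at least $\beta$, the infimum of the unsafe gains is $\beta^{\Theta(n)}$. This remains true for networks with bounded degrees and $\tau=O(n)$.

*Proof.* For (a) and (b), fix $m=m_0$ and let $\beta\to0$. Then $n$ is fixed, $\tau$ is bounded, and $1-|\lambda_3|$ is bounded below. The unsafe gain $n^{C_2}\rho^{1/5}$ tends to zero.

For (c), Theorem 2 gives an unsafe gain $\beta^{\Omega(n)}$. Conversely, all entries of $A^{n-1}$ and $B^{n-1}$ are at least $\beta^{n-1}$. So $\rho\ge\beta^{n-1}$ and $\tau=O(n\beta^{-n})$, and Theorem 1 applies to all gains below $\beta^{O(n)}$. ∎

## V. Conclusions

On fixed directed networks with a common convex constraint, the worst-case safe gain of D-DPS is $\rho^{1/5}$, up to polynomial factors in $n\tau$. The exponentially small range used in [1] is unnecessary on rapidly mixing networks when the constraint is a box. For general convex constraints, exponential smallness cannot be avoided even on such networks.

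We have not optimized the polynomial factors, and we do not claim that the rotating solution is attracting. The example uses unequal weights. It remains open whether it can be realized with the weights $1/\text{degree}$, or in dimensions two to four.

## References

[1] C. Xi and U. A. Khan, "Distributed subgradient projection algorithm over directed graphs," arXiv:1602.00653, 2016.

[2] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, 2012; arXiv:1203.2563.

[3] S. Kawamura, K. Cai, M. Ye, and Z. Lin, "Tight bound on parameter of surplus-based averaging algorithm over balanced digraphs," *Int. J. Control*, 2020.

[4] C. Xi, Q. Wu, and U. A. Khan, "On the distributed optimization over directed networks," *Neurocomputing*, 2017.

[5] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

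[6] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, 2010.

[7] R. Xin, C. Xi, and U. A. Khan, "Distributed subgradient projection algorithm over directed graphs: Alternate proof," arXiv:1706.07707, 2017.

[8] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Projected push-pull for distributed constrained optimization over time-varying directed graphs," arXiv:2310.06223, 2023.

[9] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[10] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, 1997.

[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, 2017.

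[12] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[13] G. Sidorenko and J. Thunberg, "Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs," arXiv:2610.28341, 2026.

[14] S. Pancharatnam, "Generalized theory of interference, and its applications," *Proc. Indian Acad. Sci. A*, 1956.
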